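\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bst}{\beta^{\star}}
\newcommand{\bht}{\hat{\beta}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Open}{\textup{\textsc{Open}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\KL}{KL}

\title{\bf Online A-Optimal Design with More Covariates than Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
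We study online A-optimal design, in which a learner spends $T$ queries on a pool of $K$ covariates in $\bR^d$, each with its own unknown noise variance, in order to estimate a linear model. Without a model for the variances, existing guarantees require every covariate to be queried many times. We remove the dependence on $K$. For an arbitrary pool and independent variances of unknown law, we construct an unbiased estimator whose mean squared error is within a factor
\[
1+\widetilde{\mathcal O}\Big(\min\Big\{\Big(\frac{d}{\alpha T}\Big)^{1/3},\ \Big(\frac{d^2}{\alpha T}\Big)^{1/2}\Big\}\Big)
\]
of the risk of an oracle that knows all the variances, floored at their $\alpha$-quantile. The bound holds once $\alpha T$ exceeds $d$ by logarithmic factors, and it involves no condition number of the pool. We prove a matching lower bound for all sampling rules and all estimators, so the minimax exponent changes from $1/3$ to $1/2$ at $\alpha T\approx d^4$. The same upper bound holds for arbitrary fixed variances, against an oracle deprived of the most useful $\alpha$-fraction of the pool. We also show that for random variances, a shortlist of covariates chosen in advance may need size exponential in $d$.
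\end{abstract}

\section{Introduction and related work}

An experimenter who fits a linear model can often choose where to measure. Optimal design \citep{pukelsheim} describes the best choice when the precision of each measurement is known. In practice this precision has to be learned during the experiment: some machines are harder to inspect than others, and some respondents or annotators are more reliable than others. The candidates are also often far more numerous than the measurements one can afford. This is the usual reason for selecting them actively.

\citet{fontaine} formalized the problem of learning the variances as online A-optimal design. A learner repeatedly queries $K$ covariates of $\bR^d$ and is compared with the best design for the true variances. After $T$ queries they obtain a regret $\widetilde{\mathcal O}(T^{-2})$ when $K=d$. When $K>d$ they obtain $\widetilde{\mathcal O}(T^{-5/4})$, with a lower bound of order $T^{-3/2}$. Their work extends results on the estimation of several means \citep{antos,carpentier}, a problem since revisited by \citet{aznag}. An asymptotically optimal sequential design was also given by \citet{wiens}. These results treat $K$ as small compared with $T$, and give no information when most of the pool can never be queried. Large pools have been handled when the variances follow a parametric model \citep{chaudhuri,weltz} or are revealed to the learner \citep{zhao}. \citet{compton} study unstructured variances with passive sampling.

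For cumulative losses, large sets of unstructured arms are well understood. One draws the quality of the arms from a reservoir \citep{berry,wang}, or competes with a quantile of the arms \citep{roy,zhu,heide}. The standard method selects about $1/\alpha$ arms in advance and runs a bandit algorithm on them. Its average regret with respect to the top $\alpha$-quantile is $\widetilde{\mathcal O}((\alpha T)^{-1/2})$. This is essentially the case $d=1$ of our problem.

In higher dimension there is no fixed ranking of the covariates, because the value of one of them depends on which others turn out to be precise. Algorithms for global losses deal with this by changing their linear objective at every round \citep{agrawal,berthet,do}. In a large pool, each new objective may point to covariates that have never been tried, so the number of changes must be kept small. A related question arises in stochastic packing with few queries \citep{maehara}, from which we borrow the optimistic treatment of unqueried items. There a query reveals a value exactly and does not enter the objective. Here a variance is learned slowly, and the samples spent learning it are the same samples that must form a nearly optimal design.

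In this work we determine the price of a large pool. Up to logarithmic factors, the budget needed to come within a factor $1+\eps$ of the $\alpha$-quantile oracle, in the worst case over pools of any size, is
\begin{equation}\label{eq:complexity}
\min\Big\{\frac d\eps,\ d^2\Big\}\cdot\frac1{\alpha\eps^2}\;.
\end{equation}
The second factor is the budget needed in dimension one. The first is the number of support points of a nearly optimal design, where the term $d/\eps$ is familiar from offline design \citep{nikolov,madan}. We reach \eqref{eq:complexity} with two algorithms, which explore in $\widetilde{\mathcal O}(d/\eps)$ and $\widetilde{\mathcal O}(d^2)$ directions respectively. Our guarantees concern the actual mean squared error of an estimator computed from the data, under a fourth moment assumption. The lower bound holds already for paired comparisons with Gaussian noise.

\section{Setting and description of the problem}

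\subsection{Description of the setting}

The learner knows covariates $X_1,\dots,X_K$ that span $\bR^d$. Their number and their norms are arbitrary. A query of $X_k$ returns
\[
Y=X_k^\top\bst+\xi\;,
\]
where $\xi$ is a fresh draw from an unknown centered law $\nu_k$ with variance $\sigma_k^2$. After at most $T$ adaptive queries, the learner outputs an estimate $\bht$. We assume throughout that, for known $\kappa,R\ge1$,
\[
1\le\sigma_k\le R\qquad\text{and}\qquad \bE_{\nu_k}[\xi^4]\le\kappa\sigma_k^4\;.
\]
The range $R$ enters our bounds only through $\Lambda=\log(eRT)$. We use the Frobenius norm and inner product on matrices. The letter $c$ denotes positive universal constants.

\subsection{Definition of the loss function and of the oracles}

For a probability vector $p$ on $[K]$ and a set $F\subseteq[K]$, let
\[
L(p,\sigma)=\Tr\Big(\sum_k p_kX_kX_k^\top/\sigma_k^2\Big)^{-1},\qquad
L^\star(F,\sigma)=\inf_{p\text{ supported on }F}L(p,\sigma)\;,
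\]
with $L=+\infty$ if the matrix is singular. Up to rounding, an oracle that knows $\sigma$ achieves the risk $L^\star([K],\sigma)/T$. This cannot be matched for every $\sigma$ when $K\gg T$, since a single precise covariate hidden in the pool will not be found. We fix $\alpha\in(0,1)$, which is given to the learner, and consider two ways of excluding such cases.

\begin{definition}[Quantile oracle]
The laws $\nu_1,\dots,\nu_K$ are drawn independently from unknown, possibly different, distributions. Let $q$ be the smallest number such that $\bP(\sigma_k\le q)\ge\alpha$ for all $k$. We set $L_\alpha=L^\star([K],\sigma\vee q)$, where the maximum is taken coordinatewise.
\end{definition}

The learner does not know $q$. If the variances are i.i.d.\ and take their lowest value with probability at least $\alpha$, then $L_\alpha$ is the loss of the unrestricted oracle.

\begin{definition}[Trimmed oracle]
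The laws $\nu_k$ are fixed and arbitrary. We set
$L_\alpha=\max_{|F|\le\alpha K}L^\star([K]\setminus F,\sigma)$.
\end{definition}

Here the variances may depend on the covariates in any way. In both settings we measure performance by the \emph{relative regret}
\[
\Reg(T)=\bE\bigg[\frac{T\,\|\bht-\bst\|^2}{L_\alpha}\bigg]-1\;.
\]
Our algorithms are the same in the two settings, and all our upper bounds hold for both oracles.

\section{Exploring a large pool}\label{sec:tools}

This section presents the ingredients shared by the two algorithms. The proofs are in Appendix~\ref{app:tools}. Both algorithms take a parameter $\eps\le1/100$, and we write $\bar T=(1-22\eps)T/4$.

We first change coordinates. Renumber the pool so that $P=(X_1,\dots,X_d)$ has the largest absolute determinant among all choices of $d$ covariates. Put $x_k=P^{-1}X_k$ and $C=P^{-\top}$. Then $x_1,\dots,x_d$ is the canonical basis, $\|x_k\|^2\le d$ by Cramer's rule, and
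\[
L(p,\sigma)=\Tr(CM^{-1}C^\top)\qquad\text{with}\qquad M=\sum_kp_kx_kx_k^\top/\sigma_k^2\;.
\]
The relative regret is invariant under a common rescaling of the covariates, so we assume $\|C\|=1$. Since $M\preccurlyeq dI$, we then have $L_\alpha\ge1/d$.

\subsection{Choosing the weights before the observations}

Weighted least squares with estimated weights is biased in general. We instead fix the weight of each observation before seeing it, as in the online debiasing of \citet{deshpande}.

A \emph{step} consists in choosing an index $k_t$ and a weight $a_t\in\bR^d$, and then querying $X_{k_t}$ twice, with answers $Y_t,Y_t'$. We define
\[
\bht=\sum_ta_t\,\frac{Y_t+Y_t'}2\;,\qquad \Cost=\frac12\sum_t\|a_t\|^2\sigma_{k_t}^2\;.
\]
Three conventions apply to both algorithms.
\begin{itemize}
\item The run is interrupted if it tries to exceed $\lfloor T/2\rfloor-d$ steps.
\item A weight of norm larger than $R$ is replaced by $0$ in the estimator. This does not affect the run.
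\item At the end, we compute the residual $E=C-\sum_ta_tx_{k_t}^\top$ of the weights actually used. For each $j\le d$ we make one \emph{correction step} on $x_j$, with the uncapped weight $Ex_j$.
\end{itemize}

\begin{lemma}\label{lem:mse}
Conditionally on $\nu=(\nu_k)_k$, the estimator $\bht$ is unbiased and $\bE[\|\bht-\bst\|^2\mid\nu]=\bE[\Cost\mid\nu]$.
\end{lemma}

\subsection{Opening covariates}

Let $b=\lceil64\Lambda\rceil$, $n_0=\lceil128\kappa b\rceil$ and $m=\lceil8\Lambda/\alpha\rceil$. The learner maintains a set $Q$ of \emph{open} covariates. To open a covariate means to add it to $Q$ and make $n_0$ steps on it with weight zero. The first $d$ covariates are opened at the start.

After $n\ge n_0$ steps on $k$, let $\hat v_k$ be the median of $b$ means of $\lfloor n/b\rfloor$ values $(Y_t-Y_t')^2/2$ each, projected on $[1,R^2]$. Our confidence bounds on the precision $\sigma_k^{-2}$ are
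\[
w_k^\pm=\frac{1\pm\omega(n)}{\hat v_k}\;,\qquad \omega(n)=\sqrt{8\kappa b/n}\le\frac14\;.
\]

Exploration is guided by the dual problem. For $U\in\bR^{d\times d}$, the Cauchy--Schwarz inequality gives $\la U,C\ra^2\le\Tr(CM^{-1}C^\top)\Tr(UMU^\top)$. Hence, for all $F$ and $\sigma$ such that $L^\star(F,\sigma)$ is finite,
\begin{equation}\label{eq:dual}
\la U,C\ra^2\le L^\star(F,\sigma)\,\max_{k\in F}\|Ux_k\|^2/\sigma_k^2\;.
\end{equation}
Put $h_Q(U)=\max_{k\in Q}\|Ux_k\|^2/\sigma_k^2$ and $\bar L=\min(L_\alpha,dR^2)$. We say that $U$ is \emph{covered} if
\[
\la U,C\ra^2\le\bar L\,h_Q(U)\;.
\]
A covered matrix remains covered when $Q$ grows. The procedure $\Open(U)$ first opens the $m$ unopened covariates with the largest $\|Ux_k\|$, or all of them if fewer remain. It then draws $m$ indices uniformly and independently from $[K]$, and opens those that are not yet open.

The \emph{optimistic pair} for $U$ at time $t$ is $(k_t,w_t)$, where $k_t$ maximizes $w_k^+\|Ux_k\|^2$ over $Q$ and $w_t=w_{k_t}^-$. We write
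\[
g_t=w_t\|Ux_{k_t}\|^2\;,\qquad r_t=w_{k_t}^+/w_{k_t}^--1\le 2/3\;.
\]

\begin{lemma}\label{lem:good}
Suppose that $\Open$ is called at most $T$ times. There is an event $\mathcal G$ of probability at least $1-2T^2(eRT)^{-8}$ on which $w_k^-\le\sigma_k^{-2}\le w_k^+$ at all times for all $k\in Q$, and $U$ is covered after each call $\Open(U)$. On $\mathcal G$, optimistic pairs satisfy
\begin{equation}\label{eq:optimism}
h_Q(U)\le(1+r_t)g_t\qquad\text{and}\qquad\|w_tUx_{k_t}\|^2\sigma_{k_t}^2\le g_t\;.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:width}
If
\begin{equation}\label{eq:small}
|Q|\le\eps^2T/(256\kappa b)\;,
\end{equation}
then $n_0|Q|\le\eps T$, and the sum of $r_t$ over the steps made with optimistic pairs is at most $\eps T$.
\end{lemma}

The next lemma allows us to work on $\mathcal G$ and to ignore the cap on the weights.

\begin{lemma}\label{lem:reduce}
Let $\delta\ge0$ satisfy $2(1+\delta)d\le T$. Suppose that on $\mathcal G$ the run is not interrupted and the weights, without capping, satisfy $\Cost\le(1+\delta)\bar L/T$. Then $\Reg(T)\le\delta+1/T$.
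\end{lemma}

\subsection{Pre-sampling}

Both algorithms start with $J=\lceil6d\Lambda\rceil$ rounds of a greedy method in the style of \citet{wynn}. We keep a list of pairs, initially $(j,R^{-2})$ for $j\le d$, and the matrix $S=\sum wx_kx_k^\top$, where the sum runs over the pairs $(k,w)$ of the list. In each round we set $U=CS^{-1}$, call $\Open(U)$, and append the optimistic pair for $U$ to the list. No steps are made except those of $\Open$. Let $S_0$ be the final matrix, $f_0=\Tr(CS_0^{-1}C^\top)$ and $\hat L=(J+d)f_0$.

\begin{lemma}\label{lem:pre}
Suppose $J\le T$. Then $\hat L\ge1/d$. On $\mathcal G$ we have $f_0\le8\bar L/J$ and $\hat L\le16\bar L$, and from the end of the pre-sampling onwards, $\la U,C\ra^2\le\hat L\,h_Q(U)$ for every $U$.
\end{lemma}

Thus $\widetilde{\mathcal O}(d/\alpha)$ open covariates already support a design within a constant factor of the oracle. The rest of the work is to bring this factor down to $1+\eps$.

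\section{A first algorithm for high dimension}

At the budget \eqref{eq:complexity}, comparing the open covariates may take a large part of the samples. These samples cannot be discarded. Algorithm~\ref{alg:ftl} therefore gives them nonzero weights during a first phase of about $T/2$ queries. It then replays the same covariates, with weights that complete the estimator.

The matrix $S$ records the information that the replay will provide, and $G$ the part of the target that is left to it. The direction of exploration $U=GS^{-1}$ is the weight matrix that the replay would use if it started now, so this is a follow-the-leader rule. A covariate of high leverage would make the rule unstable. When one is found, we first reserve some of the replay for it.

\begin{algorithm}[h]
\caption{Block algorithm}\label{alg:ftl}
\begin{algorithmic}[1]
\STATE Set $N=\lceil d\Lambda/\eps\rceil$ and $n=\lfloor\bar T/N\rfloor$. Run the pre-sampling.
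\STATE Let $\mathcal L$ contain $n$ copies of each pair of the pre-sampling list. Set $S\leftarrow S_0$, $G\leftarrow0$.
\WHILE{fewer than $N$ blocks have been played}
\STATE Set $U\leftarrow GS^{-1}$ and call $\Open(U)$.
\IF{some $k\in Q$ has $w_k^+x_k^\top S^{-1}x_k>1/8$}
\STATE \emph{Reservation:} append $n$ copies of $(k,w_k^-)$ to $\mathcal L$ and set $S\leftarrow S+w_k^-x_kx_k^\top$.
\ELSE
\STATE \emph{Block:} make $n$ steps, each with the current optimistic pair $(k_t,w_t)$ for $U$ and the weight $w_tUx_{k_t}/(2nN)$. Append these pairs to $\mathcal L$.
\STATE With $A=\frac1n\sum_{t\in\text{block}}w_tx_{k_t}x_{k_t}^\top$, set $S\leftarrow S+A$ and $G\leftarrow G+2C-UA$.
\ENDIF
\ENDWHILE
\STATE \emph{Replay:} for each $(k,w)$ in $\mathcal L$, make a step on $k$ with weight $wGS^{-1}x_k/(2nN)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ftl}
There is a universal constant $c$ such that, for every pool and every $\bst$, if $T\ge c\kappa\Lambda^3d/(\alpha\eps^3)$, then Algorithm~\ref{alg:ftl} satisfies $\Reg(T)\le c(\eps+1/d)$.
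\end{theorem}

The proof is in Appendix~\ref{app:ftl}.

\section{A faster cutting-plane algorithm}

Algorithm~\ref{alg:ftl} explores in about $d/\eps$ directions, which is too many when $\eps\ll1/d$. A cutting-plane method, such as the center of gravity method \citep{newman}, would solve the dual problem with $\widetilde{\mathcal O}(d^2)$ directions. A primal solution could then be recovered as a combination of the cuts \citep{nemirovski}. However, such a combination may put almost no weight on directions in which many samples have already been spent. We use a soft version of the method, for which the coefficients of the combination can all be taken in $[1,2]$.

\subsection{Description of the algorithm}

Let $\psi(z)=\max(z,2z)$, and let $\tau$ be the universal constant of Lemma~\ref{lem:balance} below. Let $\mathcal B$ be the centered ball of radius $\rho=R^2T^2$ in $\bR^{d\times d}$, and set
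\[
\eta=\frac{d^2\Lambda}{\eps T\hat L}\;,\qquad N_0=\lceil33d^2\Lambda/\tau\rceil\;.
\]
Algorithm~\ref{alg:cut} maintains a log-concave distribution $\pi_i$ on $\mathcal B$ and explores in the direction of its mean $U_i$. A block ends when the accumulated imbalance $V_i$ between the weights and the target becomes visible at the scale of $\pi_i$. The last step of a block is scaled down so that this threshold is met exactly. We write $i(t)$ for the block that contains step $t$.

\begin{algorithm}[h]
\caption{Cutting-plane algorithm}\label{alg:cut}
\begin{algorithmic}[1]
\STATE Run the pre-sampling. Let $\pi_1$ be uniform on $\mathcal B$.
\FOR{$i=1,2,\dots$, as long as $\sum_t\gamma_t<\bar T$}
\STATE Set $U_i\leftarrow\bE_{u\sim\pi_i}[u]$ and $V_i\leftarrow0$. If $i\le N_0$, call $\Open(U_i)$.
\REPEAT
\STATE Take the optimistic pair $(k_t,w_t)$ for $U_i$ and set $v_t=w_tU_ix_{k_t}x_{k_t}^\top-C$.
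\STATE Let $\gamma_t$ be the largest number in $[0,1]$ such that
\[
\textstyle\sum_{s\le t}\gamma_s\le\bar T\qquad\text{and}\qquad\eta\,\bE_{u\sim\pi_i}|\la V_i+\gamma_tv_t,u-U_i\ra|\le\tau\;.
\]
\STATE Make a step on $k_t$ with weight $\gamma_tw_tU_ix_{k_t}/(2\bar T)$ and set $V_i\leftarrow V_i+\gamma_tv_t$.
\UNTIL{one of the two constraints is an equality}
\STATE Set $z_i(u)=\eta\la V_i,u-U_i\ra$ and $\pi_{i+1}\propto e^{-\psi(z_i)}\pi_i$.
\ENDFOR
\STATE Choose coefficients $\mu_i\in[1,2]$ that maximize $\min_{u\in\mathcal B}\sum_i\mu_iz_i(u)$.
\STATE Set $W=\sum_t\mu_{i(t)}\gamma_t$ and $\lambda_t=(2\bar T\mu_{i(t)}/W-1)\gamma_t$.
\STATE \emph{Replay:} on each $k\in Q$, make $n_k=\lceil\sum_{t:k_t=k}\lambda_t\rceil$ steps, each with weight $\sum_{t:k_t=k}\lambda_tw_tU_{i(t)}x_k/(2\bar Tn_k)$.
\end{algorithmic}
\end{algorithm}

Since $\bar T\le W\le2\bar T$, we have $\lambda_t\ge0$ and $\sum_t\lambda_t=\bar T$. The replay thus realizes the coefficients $\mu_i$ by adding samples, without discarding any. We are concerned with the number of queries, and we treat the integrals against $\pi_i$ as exact.

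\subsection{A balancing lemma}

The following inequality controls both the number of blocks and the quality of the final combination. Its proof is a variant of the usual analysis of continuous exponential weights.

\begin{lemma}\label{lem:balance}
There is a universal $\tau\in(0,1)$ with the following property. Let $z_1,\dots,z_N$ be affine functions on a ball $\mathcal B\subset\bR^D$, and let $\pi_i$ have density proportional to $\exp(-\sum_{j<i}\psi(z_j))$ on $\mathcal B$. Suppose that $\bE_{\pi_i}z_i=0$ and $s_i:=\bE_{\pi_i}|z_i|\le\tau$ for all $i$. Let $\Phi=\sum_i\psi(z_i)$ and $H\ge\max(1,\max\Phi-\min\Phi)$. Then
\[
\max_{\mu\in[1,2]^N}\ \min_{u\in\mathcal B}\ \sum_i\mu_iz_i(u)\;=\;\min_{u\in\mathcal B}\Phi(u)\;\ge\;\frac14\sum_is_i-1-D\log H\;.
\]
\end{lemma}

\subsection{Analysis of the algorithm}

The algorithm stops opening covariates after $N_0$ blocks. We show that it can complete this many blocks only if the open covariates already beat the oracle, in which case no further covariate is needed. This leads to the following bound, proved together with Lemma~\ref{lem:balance} in Appendix~\ref{app:cut}.

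\begin{theorem}\label{thm:cut}
There is a universal constant $c$ such that, for every pool and every $\bst$, if $T\ge c\kappa\Lambda^3d^2/(\alpha\eps^2)$, then Algorithm~\ref{alg:cut} satisfies $\Reg(T)\le c\eps$.
\end{theorem}

Combining the two algorithms gives our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $c$ such that, for all $\alpha,\eps\in(0,1)$ and every pool, if
\[
T\ge c\,\kappa\log^3(eRT)\,\frac{\min\{d/\eps,\,d^2\}}{\alpha\eps^2}\;,
\]
then there is an algorithm with an unbiased estimator such that $\Reg(T)\le\eps$ for every $\bst$, against both the quantile oracle and the trimmed oracle.
\end{theorem}

\begin{proof}
Let $c_1\ge50$ be a valid constant in Theorems~\ref{thm:ftl} and~\ref{thm:cut}, and use the parameter $\eps'=\eps/(2c_1)$. If $1/d\le\eps'$, run Algorithm~\ref{alg:ftl}. In this case $d/\eps\le d^2$. Otherwise run Algorithm~\ref{alg:cut}. In this case $d^2\le2c_1d/\eps$.
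\end{proof}

\section{Discussion and lower bounds}

\subsection{Comparison with the unrestricted oracle}

Under the usual tail condition of many-armed bandits \citep{wang}, the floor on the variances can be removed.

\begin{corollary}\label{cor:tail}
Suppose that the $\nu_k$ are i.i.d., that $\sigma_k\ge\sigma_0$, and that $\bP(\sigma_k^2\le(1+x)\sigma_0^2)\ge x^\theta$ for all $x\in(0,1)$, where $\theta>0$ is known and $\sigma_0$ is unknown. Then $\bE[T\|\bht-\bst\|^2/L^\star([K],\sigma)]\le(1+\eps)^2$ can be achieved on every pool as soon as $T\ge c\kappa\Lambda^3\min\{d/\eps,d^2\}\,\eps^{-2-\theta}$.
\end{corollary}

\begin{proof}
For $\alpha=\eps^\theta$ we have $q^2\le(1+\eps)\sigma_0^2$, hence $L_\alpha\le(1+\eps)L^\star([K],\sigma)$.
\end{proof}

For a fixed pool, taking $\alpha=1/(2K)$ makes the trimmed oracle equal to the unrestricted one. Theorem~\ref{thm:cut} then gives an excess mean squared error $\widetilde{\mathcal O}(T^{-3/2})$, which has the exponent of the lower bound of \citet{fontaine}.

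\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $d\ge1$, $\alpha\le1/16$, $0<\Delta\le1/32$ and
\[
T\le c\,\frac{\min\{d/\Delta,\,d^2\}}{\alpha\Delta^2}\;.
\]
Let the noise be Gaussian, with i.i.d.\ variances equal to $1$ with probability $\alpha$ and to $1/(1-\Delta)$ otherwise. There is a pool of unit vectors on which every sampling rule and every estimator satisfy $\sup_{\bst}\Reg(T)\ge\Delta/100$ against the quantile oracle.

If $\alpha\le1/(6400d^2)$, the same bound holds against the trimmed oracle, with the supremum also taken over fixed variances with these two values.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The pool consists of many copies of each comparison between two of $d+1$ items. Within the budget, the learner can identify precise copies only for a sparse graph of comparisons, and a design concentrated on a sparse graph is inefficient.

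Theorems~\ref{thm:main} and~\ref{thm:lower} establish \eqref{eq:complexity}. Taking $\alpha=(2\Delta)^\theta$ shows that Corollary~\ref{cor:tail} is also sharp up to logarithmic factors, for small $\eps$.

\subsection{Shortlists chosen in advance}

When $d=1$, it is enough to select the $\widetilde{\mathcal O}(1/\alpha)$ longest covariates before the experiment starts. In higher dimension no such selection works, even if the variances of the selected covariates are then revealed for free.

\begin{proposition}\label{prop:shortlist}
Let the $\sigma_k$ be i.i.d.\ and uniform on $\{1,200\}$. For each $d$ there is a pool such that, for every fixed $Q\subseteq[K]$ with $|Q|\le e^{d/600}$,
\[
L^\star(Q,\sigma)\ge\tfrac32L^\star([K],\sigma)
\]
with probability $1-o(1)$ as $d\to\infty$, uniformly in $Q$.
\end{proposition}

The proof is in Appendix~\ref{app:shortlist}. On the same pool, Theorem~\ref{thm:main} with $\alpha=1/2$ comes within a factor $1.01$ of the unrestricted oracle with $\widetilde{\mathcal O}(d)$ queries.

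\section{Conclusion}

Online A-optimal design does not require visiting the whole pool. Against the quantile oracle, its cost is that of $\min\{d/\eps,d^2\}$ one-dimensional problems, whatever the number and the geometry of the covariates. Three questions remain open: the optimal logarithmic factors, whether the rate against the trimmed oracle is still tight for $\alpha\gg d^{-2}$, and whether Algorithm~\ref{alg:cut} can be replaced by a method that, like Algorithm~\ref{alg:ftl}, uses only linear algebra.

\appendix

\section{Proofs of the preliminary results}\label{app:tools}

\subsection{Proof of Lemma~\ref{lem:mse}}

After the correction steps we have $\sum_ta_tx_{k_t}^\top=C$, that is, $\sum_ta_tX_{k_t}^\top=I$. Therefore
\[
\bht-\bst=\sum_ta_t(\xi_t+\xi_t')/2\;.
\]
The number of steps and the weights are bounded, and $(k_t,a_t)$ is chosen before $(\xi_t,\xi_t')$ is drawn. Given $\nu$, the terms of the sum are thus martingale differences, with conditional second moments $\|a_t\|^2\sigma_{k_t}^2/2$. Both claims follow. \qed

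\subsection{Proof of Lemma~\ref{lem:good}}

\emph{Confidence bounds.} This is the standard analysis of the median of means \citep{lugosi}. On covariate $k$, the variable $(Y-Y')^2/2$ has mean $\sigma_k^2$ and variance $(\bE\xi^4+\sigma_k^4)/2\le\kappa\sigma_k^4$. Since $\lfloor n/b\rfloor\ge n/(2b)$, Chebyshev's inequality shows that each of the $b$ means deviates by more than $\omega(n)\sigma_k^2$ with probability at most $1/4$. By Hoeffding's inequality,
\[
\bP\big(|\hat v_k-\sigma_k^2|>\omega(n)\sigma_k^2\big)\le e^{-b/8}\le(eRT)^{-8}\;.
\]
The observations of a covariate are fresh when it is opened. We may therefore take a union bound over the $j$-th opened covariate, $j\le T$, and over $n\le T$. This gives $w_k^-\le\sigma_k^{-2}\le w_k^+$ at all times, and \eqref{eq:optimism} follows from the definition of the optimistic pair.

\emph{Covering.} Since $Q$ contains the canonical basis,
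\begin{equation}\label{eq:coercive}
h_Q(U)\ge\|U\|^2/(dR^2)\;,
\end{equation}
so $\la U,C\ra^2\le dR^2h_Q(U)$ always holds. It remains to show that when $L_\alpha$ is finite, each call achieves $\la U,C\ra^2\le L_\alpha h_Q(U)$, except with probability $(1-\alpha)^m\le(eRT)^{-8}$.

Consider the quantile oracle. Given the history, the laws of the unopened covariates are still independent, with their original distributions. If the call opens all of them, we apply \eqref{eq:dual} directly, since $L^\star([K],\sigma)\le L_\alpha$. Otherwise, except with probability $(1-\alpha)^m$, one of the $m$ covariates opened first, say $j$, has $\sigma_j\le q$. Every $k$ that is still unopened then satisfies
\[
\frac{\|Ux_k\|^2}{(\sigma_k\vee q)^2}\le\frac{\|Ux_j\|^2}{q^2}\le h_Q(U)\;.
\]
For $k\in Q$ the left-hand side is also at most $h_Q(U)$. We conclude by applying \eqref{eq:dual} to $\sigma\vee q$.

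Consider the trimmed oracle. Rank the covariates by decreasing $\|Ux_k\|^2/\sigma_k^2$, and let $F$ consist of the first $\lfloor\alpha K\rfloor$. Except with probability $(1-\alpha)^m$, one of the uniform draws is among the first $\lfloor\alpha K\rfloor+1$. Then $h_Q(U)\ge\max_{k\notin F}\|Ux_k\|^2/\sigma_k^2$, and we apply \eqref{eq:dual} to $[K]\setminus F$. \qed

\subsection{Proof of Lemma~\ref{lem:width}}

The first claim follows from $n_0\le129\kappa b$. A step on a covariate that has already received $n$ steps has $r_t\le\frac83\omega(n)$. Let $T_k$ be the total number of steps on $k$. Then
\[
\sum_tr_t\le\frac83\sqrt{8\kappa b}\sum_{k\in Q}2\sqrt{T_k}\le16\sqrt{\kappa b|Q|T}\le\eps T\;.\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:reduce}}

On $\mathcal G$, each weight satisfies $\|a_t\|^2\le2\Cost\le2(1+\delta)dR^2/T\le R^2$. No weight is capped, and $T\Cost/L_\alpha\le1+\delta$.

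In all cases, the cap ensures that $\|E\|\le1+TR\sqrt d/2\le TR\sqrt d$, hence $\Cost\le dT^2R^4$. Since $L_\alpha\ge1/d$, this gives $T\Cost/L_\alpha\le T^5R^4$. The complement of $\mathcal G$ thus contributes at most $2T^7R^4(eRT)^{-8}\le1/T$ to the expectation. We conclude with Lemma~\ref{lem:mse}, as $L_\alpha$ is a function of $\nu$. \qed

\subsection{Proof of Lemma~\ref{lem:pre}}

Every pair has $w\le1$, so $S_0\preccurlyeq d(J+d)I$ and $\hat L\ge1/d$.

Consider a round with matrix $S$ and pair $(k,w)$. Put $f=\Tr(CS^{-1}C^\top)=\la U,C\ra$, $g=w\|Ux_k\|^2$ and $\ell=wx_k^\top S^{-1}x_k$. By the Sherman--Morrison formula, the new value of $f$ is $f'=f-g/(1+\ell)$. On $\mathcal G$ the matrix $U$ is covered, so $f^2\le2\bar Lg$ by \eqref{eq:optimism}. Hence
\[
\frac1{f'}-\frac1f\ge\frac{f-f'}{f^2}\ge\frac1{2\bar L(1+\ell)}\;.
\]
The round multiplies $\det S$ by $1+\ell$, and $\log\det(R^2S_0)\le d\log(1+R^2J)\le2d\Lambda$. At most $3d\Lambda\le J/2$ rounds can therefore have $\ell>1$. This gives $1/f_0\ge J/(8\bar L)$ and $\hat L\le16\bar L$.

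Finally, on $\mathcal G$ all $J+d$ pairs satisfy $w\le\sigma_k^{-2}$. Thus $\la U,C\ra^2\le f_0\Tr(US_0U^\top)\le\hat L\,h_Q(U)$ for every $U$. \qed

\section{Analysis of the block algorithm}\label{app:ftl}

We prove Theorem~\ref{thm:ftl}, taking the constant in the assumption on $T$ large enough.

\emph{Budget.} At the start of each iteration, and at the end of the loop, $S=\frac1n\sum_{(k,w)\in\mathcal L}wx_kx_k^\top$. After $B$ reservations we have $\Tr S\le d(J+d+N+B)$. As long as $J+d+N+B\le T$, it follows that
\begin{equation}\label{eq:logdet}
0\le\log\det(R^2S)\le2d\Lambda\;.
\end{equation}
Since $w_k^-\ge\frac35w_k^+$, a reservation multiplies $\det S$ by at least $1+3/40\ge e^{1/14}$. The first value of $B$ above $28d\Lambda$ would thus contradict \eqref{eq:logdet}. Consequently $J+d+B\le36d\Lambda\le36\eps N$ throughout the run.

The procedure $\Open$ is called at most $2N\le T$ times, so $|Q|\le d+4mN\le cd\Lambda^2/(\alpha\eps)$. The assumption on $T$ then gives \eqref{eq:small}. The number of steps, corrections included, is at most
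\[
n_0|Q|+nN+nN(1+36\eps)+d\le2\bar T(1+18\eps)+2\eps T\le T/2\;.
\]
Hence the run is not interrupted.

\emph{Cost.} From now on we work on $\mathcal G$. At the end of the loop $G=2NC-\sum_{\text{blocks}}UA$. The blocks and the replay together give
\[
\sum_ta_tx_{k_t}^\top=\frac1{2N}\Big(\sum_{\text{blocks}}UA+G\Big)=C\;,
\]
so $E=0$. For a block, let $\bar g=\Tr(UAU^\top)=\frac1n\sum_{t\in\text{block}}g_t$, and define the potential
\[
\Psi=\Tr(GS^{-1}G^\top)+\sum_{\text{blocks played}}\bar g\;.
\]
All pairs of $\mathcal L$ satisfy $w\sigma_k^2\le1$, so the final potential satisfies $\Cost\le\Psi/(8nN^2)$.

\emph{Growth of the potential.} Initially $\Psi=0$, and a reservation cannot increase $\Psi$. Consider a block, and let $S'=S+A$ and $y=\la U,C\ra$. The new value of $G$ is $US'+2(C-UA)$. Expanding the square shows that $\Psi$ increases by
\[
4y-2\bar g+4\big\|(C-UA)S'^{-1/2}\big\|^2\le4y-(2-8\ell)\bar g+8f_0\;,
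\]
where $\ell=\Tr(S'^{-1}A)$. Here we used $S'\succcurlyeq S_0$ and $\|UAS'^{-1/2}\|^2\le\ell\bar g$.

During the block, $w_t\le\sigma_{k_t}^{-2}$, which is at most the value of $w_{k_t}^+$ at the start of the block. No reservation was made in this iteration, so $\ell\le\Tr(S^{-1}A)\le1/8$. Since $U$ is covered, \eqref{eq:optimism} gives $g_t\ge y^2/((1+r_t)\bar L)$ for each step of the block. Maximizing over $y$, we obtain
\[
4y-(2-8\ell)g_t\le\frac{2\bar L(1+r_t)}{1-4\ell}\le2\bar L(1+2r_t+8\ell)\;.
\]
We average this over the block and sum over the blocks. We have $\ell\le\log\det S'-\log\det S$, so the values of $\ell$ sum to at most $2d\Lambda$ by \eqref{eq:logdet}. With Lemmas~\ref{lem:width} and~\ref{lem:pre},
\[
\Psi\le2\bar L\Big(N+\frac{2\eps T}n+16d\Lambda\Big)+\frac{64\bar LN}J\;.
\]
Finally $d\Lambda\le\eps N$, and $4nN\ge4(\bar T-N)\ge(1-26\eps)T$ because $N\le\eps T$. Therefore $\Cost\le(1+c\eps+c/d)\bar L/T$, and Lemma~\ref{lem:reduce} concludes the proof. \qed

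\section{Analysis of the cutting-plane algorithm}\label{app:cut}

\subsection{Proof of Lemma~\ref{lem:balance}}

We use the following consequence of Borell's lemma \citep[Section~2.4]{brazitikos}. There is a universal $c_0\ge1$ such that every real random variable $z$ with a log-concave law and $s=\bE|z|>0$ satisfies $\bE\exp(|z|/(c_0s))\le2$. We set $\tau=1/(48c_0^2)$.

Since $\psi$ is convex, $\pi_i$ is log-concave, and so is the law of $z=z_i$ under $\pi_i$. Let $s=s_i>0$. Taylor's formula gives
\[
e^{-\psi(z)}\le1-\psi(z)+2z^2e^{|z|}\;.
\]
As $z$ is centered, $\bE\psi(z)=\bE z_+=s/2$. With $x=|z|/(c_0s)$ we have $z^2e^{|z|}\le c_0^2s^2x^2e^{x/2}\le3c_0^2s^2e^x$. Hence
\[
\bE_{\pi_i}e^{-\psi(z_i)}\le1-s/2+12c_0^2s^2\le e^{-s/4}\;,
\]
and this also holds when $s=0$. Multiplying over $i$ gives $\bE_{\pi_1}e^{-\Phi}\le\exp(-\frac14\sum_is_i)$.

Fix $u\in\mathcal B$. The set $(1-1/H)u+\mathcal B/H$ is contained in $\mathcal B$ and has $\pi_1$-measure $H^{-D}$. By convexity, $\Phi\le\Phi(u)+1$ on this set. Thus $\bE_{\pi_1}e^{-\Phi}\ge H^{-D}e^{-\Phi(u)-1}$, which proves the inequality. The equality follows from $\Phi(u)=\max_{\mu\in[1,2]^N}\sum_i\mu_iz_i(u)$ and the minimax theorem. \qed

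\subsection{Proof of Theorem~\ref{thm:cut}}

We again take the constant in the assumption on $T$ large enough. The procedure $\Open$ is called at most $J+N_0\le T$ times. Hence $|Q|\le cd^2\Lambda^2/\alpha$, and \eqref{eq:small} holds. We work on $\mathcal G$.

\emph{Applying the balancing lemma.} We have $\eta\le d$, because $\hat L\ge1/d$ and $d^2\Lambda\le\eps T$. We also have $\|v_t\|\le2d\rho$ and $\sum_t\gamma_t\le T/4$. For any initial sequence of blocks, $\Phi$ is therefore $d^2\rho T$-Lipschitz, and we can take $H=2R^4T^6$ and $D=d^2$. Lemma~\ref{lem:balance} gives
\begin{equation}\label{eq:phi}
\min_{\mathcal B}\Phi\ge\frac14\sum_is_i-7d^2\Lambda\;.
\end{equation}
Call a block \emph{full} if $s_i=\tau$. Every block is full, except possibly the last.

\emph{Every direction is covered.} Let $L'=\min(\bar L,\hat L)$. If $U_i$ is covered during block $i$, then Lemma~\ref{lem:pre} and \eqref{eq:optimism} give $\la U_i,C\ra^2\le(1+r_t)L'g_t$ for each step of the block. In particular,
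\begin{equation}\label{eq:step}
2\la U_i,C\ra\le g_t+(1+r_t)L'\;.
\end{equation}
Suppose that the first $N$ blocks are full and that each of their directions was covered during its block. Let $Q$ be the open set at the end of block $N$, and define
\[
L_Q=\max_U\ \big\{2\la U,C\ra-h_Q(U)\big\}\ge0\;.
\]
By \eqref{eq:coercive}, the maximum is attained at some $U^\circ$ with $\|U^\circ\|\le2dR^2\le\rho$. For a step $t$ in a block $i\le N$,
\begin{align*}
2\la v_t,U^\circ-U_i\ra&=2w_t\la U_ix_{k_t},U^\circ x_{k_t}\ra-2g_t-2\la U^\circ,C\ra+2\la U_i,C\ra\\
&\le h_Q(U^\circ)-2\la U^\circ,C\ra+2\la U_i,C\ra-g_t\\
&\le L'-L_Q+r_tL'\;.
\end{align*}
Since $\psi(z)\le2z_+$, Lemma~\ref{lem:width} yields $\Phi(U^\circ)\le\eta T(L'-L_Q)_++\eta\eps TL'$. Comparing with \eqref{eq:phi}, we get
\begin{equation}\label{eq:count}
\frac{N\tau}4\le d^2\Lambda\Big(8+\frac{(L'-L_Q)_+}{\eps\hat L}\Big)\;.
\end{equation}
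The first $N_0$ directions are covered by Lemma~\ref{lem:good}. If there is a further block, then \eqref{eq:count} with $N=N_0$ forces $L_Q<L'\le\bar L$. Optimizing over the scale of $U$ in the definition of $L_Q$ shows that $\la U,C\ra^2\le L_Qh_Q(U)$ for all $U$. Every matrix is thus covered from then on, and \eqref{eq:step} holds in all blocks.

\emph{Budget.} Inequality \eqref{eq:count} now applies to any number $N$ of full blocks. It gives $N\le36d^2\Lambda/(\tau\eps)\le\eps T-1$. Each block has at most one step with $\gamma_t<1$. The number of steps is therefore at most
\[
n_0|Q|+(\bar T+\eps T)+(\bar T+|Q|)+d\le2\bar T+4\eps T\le T/2\;,
\]
and the run is not interrupted.

\emph{Cost.} Write $\mu_t=\mu_{i(t)}$. Since $\gamma_t+\lambda_t=2\bar T\mu_t\gamma_t/W$, the blocks and the replay together give
\[
\sum ax^\top=\frac1W\sum_t\mu_t\gamma_t(v_t+C)\;,\qquad\text{that is,}\qquad E=-\frac1W\sum_i\mu_iV_i\;.
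\]
By \eqref{eq:optimism}, step $t$ of a block costs at most $\gamma_t^2g_t/(8\bar T^2)\le\gamma_tg_t/(8\bar T^2)$. By the Cauchy--Schwarz inequality, the replay of $k$ costs at most $\sum_{t:k_t=k}\lambda_tg_t/(8\bar T^2)$. Adding the correction steps,
\begin{equation}\label{eq:cost}
\Cost\le\frac1{4\bar TW}\sum_t\mu_t\gamma_tg_t+\frac{R^2\|E\|^2}2\;.
\end{equation}
By the choice of $\mu$, Lemma~\ref{lem:balance} and \eqref{eq:phi}, we have $\sum_i\mu_iz_i(u)\ge-7d^2\Lambda$ for all $u\in\mathcal B$. Taking the worst $u$ gives
\[
\sum_i\mu_i\la V_i,U_i\ra+\rho W\|E\|\le7d^2\Lambda/\eta\le112\,\eps T\bar L\;.
\]
By \eqref{eq:step}, $2\la v_t,U_{i(t)}\ra=2g_t-2\la U_{i(t)},C\ra\ge g_t-(1+r_t)\bar L$. Using Lemma~\ref{lem:width} and $W\ge T/6$, we obtain
\[
\sum_t\mu_t\gamma_tg_t+2\rho W\|E\|\le\bar L(W+226\,\eps T)\le(1+c\eps)\bar LW\;.
\]
Both terms on the left are nonnegative. The first term of \eqref{eq:cost} is thus at most $(1+c\eps)\bar L/(4\bar T)$. The second is at most $cR^2\bar L^2/\rho^2\le c\bar L/T^3$, since $\bar L\le dR^2$. Hence $\Cost\le(1+c\eps)\bar L/T$, and Lemma~\ref{lem:reduce} concludes the proof. \qed

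\section{Proofs of the lower bounds}

In this appendix we work in the original coordinates, where \eqref{eq:dual} holds with $C=I$ and $x_k=X_k$.

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Identify $\bR^d$ with the vectors of $\bR^{d+1}$ whose coordinates sum to zero, and let $\Pi$ be the orthogonal projection on this space. Let $\mathcal E$ be the edge set of the complete graph on $d+1$ vertices. To $e=\{i,j\}$ we associate $X_e=(\mathbf e_i-\mathbf e_j)/\sqrt2$. The average of $X_eX_e^\top$ over $\mathcal E$ is $I/d$. We first show that designs concentrated on few edges are inefficient.

\begin{lemma}\label{lem:sparse}
Let $p$ be a probability vector on $\mathcal E$ such that $\bar M=\sum_ep_eX_eX_e^\top$ is invertible, and write $\Tr\bar M^{-1}=d^2(1+\zeta)$. Then $\zeta\ge0$. If $F\subseteq\mathcal E$ satisfies $|F|\le s\le|\mathcal E|/16$ and $p(F)\ge1/4$, then
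\[
\zeta\ge\frac1{64(8+128s/d)}\;.
\]
\end{lemma}

\begin{proof}
Since $\Tr\bar M=1$, we have $\zeta=\|\bar M^{1/2}-\bar M^{-1/2}/d\|^2\ge0$. Let $r=64s/(d+1)$, and let $B$ be the set of vertices of degree larger than $r$ in $F$. Then $|B|\le(d+1)/32$. Let $F'$ be the set of edges of $F$ that avoid $B$, with adjacency matrix $A$. Let $D_B$ be the diagonal indicator matrix of $B$, and put $H=\Pi(2D_B-A)\Pi$. For every edge $e$,
\[
X_e^\top HX_e=|e\cap B|+\mathbf 1\{e\in F'\}\ge\mathbf 1\{e\in F\}\;,\qquad\|HX_e\|^2\le8+2r\;.
\]
The average of $X_e^\top HX_e$ over $\mathcal E$ is $2|B|/(d+1)+|F'|/|\mathcal E|\le1/8$. Therefore
\[
\frac18\le\la H,\bar M-I/d\ra\le\|H\bar M^{1/2}\|\,\|\bar M^{1/2}-\bar M^{-1/2}/d\|\le\sqrt{(8+2r)\zeta}\;.\qedhere
\]
\end{proof}

The pool contains $n$ copies of each $X_e$, where $n$ will be large. A copy is \emph{clean} if its variance is $1$, and \emph{noisy} otherwise. Put $s=32\alpha T\Delta^2$. For $c$ small enough, $s\le\min\{d/\Delta,d^2\}/1024$. We may assume that the learner makes exactly $T$ queries.

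\emph{Reduction to the information matrix.} Draw $\bst\sim\mathcal N(0,\frac d{\lambda T}I)$ independently of $\sigma$, where $0<\lambda\le1/2$ will be small. Given $\sigma$ and the history, $\bst$ is Gaussian with covariance $(TM)^{-1}$, where
\[
M=\frac\lambda dI+\frac1T\sum_{t=1}^TX_{k_t}X_{k_t}^\top/\sigma_{k_t}^2\;.
\]
For any estimator, the conditional expectation of $T\|\bht-\bst\|^2$ is thus at least $\Tr M^{-1}$.

Let $u$ be the fraction of queries made on noisy copies, so that $\Tr M=1+\lambda-\Delta u$. The matrix $\bar M=M/\Tr M$ has the form required by Lemma~\ref{lem:sparse}, which defines $p$ and $\zeta$. We get
\begin{equation}\label{eq:Z}
\Tr M^{-1}=\frac{d^2(1+\zeta)}{1+\lambda-\Delta u}\ge\frac{d^2Z}{1+2\lambda}\;,\qquad Z=1+\Delta u+\min(\zeta,1)\le3\;.
\end{equation}

\emph{Few clean copies can be identified.} Condition on $\bst$. Given the history, the types of the copies are independent. The posterior probability $\pi_k$ that copy $k$ is clean starts at $\alpha$ and changes only when $k$ is queried. We say that $k$ is \emph{spotted} from the first time that $\pi_k\ge1/4$, and we freeze $\pi_k$ at that time. Let
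\[
\varphi(\pi)=\pi/\alpha-1-\log(\pi/\alpha)\ge0\;.
\]
Let $P_1$ and $P_0$ be the clean and noisy laws. When an unspotted copy is queried, the increment of $\pi_k$ has conditional mean zero. By Bayes' formula, the increment of $-\log\pi_k$ has conditional mean
\[
\KL\big(\pi_kP_1+(1-\pi_k)P_0\,\|\,P_1\big)\le\KL(P_0\,\|\,P_1)\le\Delta^2\;.
\]
Hence $\bE\sum_k\varphi(\pi_k)\le T\Delta^2$ at time $T$. Since $x-1-\log x\ge x/4$ for $x\ge4$, a spotted copy has $\varphi(\pi_k)\ge1/(16\alpha)$. Let $F$ be the set of edges that have a spotted copy at time $T$. Then $\bE|F|\le s/2$, so $\bP(|F|\le s)\ge1/2$.

Let $v$ be the fraction of queries made on edges outside $F$. Each of these is a query of an unspotted copy, and a query of an unspotted copy is noisy with conditional probability at least $3/4$. Thus $\bE u\ge\frac34\bE v$.

\emph{Conclusion for the quantile oracle.} Suppose that $|F|\le s$. If $v\ge1/2$, then $\frac34\Delta v\ge\Delta/24$. Otherwise $p(F)\ge(1-\Delta)(1-v)/(1+\lambda)\ge1/4$. As $8+128s/d\le3/(8\Delta)$, Lemma~\ref{lem:sparse} then gives $\zeta\ge\Delta/24$. Consequently
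\[
\bE Z\ge1+\bE\big[\tfrac34\Delta v+\min(\zeta,1)\big]\ge1+\Delta/48\;.
\]
Let $\mathcal A$ be the event that every edge has at least $\alpha n/2$ clean copies. It depends only on $\sigma$, and its probability tends to $1$ as $n\to\infty$. By \eqref{eq:Z}, for $n$ large and $\lambda$ small, independently of the learner,
\begin{equation}\label{eq:final}
\bE\big[\mathbf 1_{\mathcal A}\,T\|\bht-\bst\|^2\big]\ge d^2(1+\Delta/49)\;.
\end{equation}
Here $q=1$. On $\mathcal A$, the uniform design on one clean copy of each edge shows that $L_\alpha\le d^2$. The relative regret, averaged over $\bst$, is therefore at least $\Delta/49$.

\emph{Conclusion for the trimmed oracle.} Apply the argument with $400\alpha\le1/16$ in place of $\alpha$, dividing $c$ by $400$. On $\mathcal A$, every edge has at least $200\alpha n$ clean copies. Delete any set of at most $\alpha|\mathcal E|n<n$ covariates. Every edge keeps a copy, and at most $|\mathcal E|/200$ edges lose all their clean copies.

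Sample the best remaining copy of each edge in proportion to its variance. The loss of this design is $d^2$ times the average of these variances, so $L_\alpha\le d^2(1+\Delta/100)$ on $\mathcal A$. By \eqref{eq:final}, the relative regret averaged over $(\sigma,\bst)$ is at least
\[
\frac{1+\Delta/49}{1+\Delta/100}-1\ge\frac\Delta{100}\;.\qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:shortlist}}\label{app:shortlist}

The pool contains the vectors $100\,\mathbf e_i$ for $i\le d$. For each $S\subseteq[d]$ with $|S|\ge d/3$, it also contains $d$ copies of each vector of the discrete cosine basis of $\bR^S$. This basis is orthonormal, and its entries are at most $\sqrt{2/|S|}$ in absolute value. We call these vectors \emph{flat}.

Now let $S$ be the random set of indices $i$ for which $100\,\mathbf e_i$ has standard deviation $200$. With probability $1-o(1)$, we have $|S|\ge d/3$ and each vector of the basis of $\bR^S$ has a copy of variance $1$. We use these copies together with the vectors $100\,\mathbf e_i$, $i\notin S$. They are orthogonal, and the optimal allocation among them gives
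\[
L^\star([K],\sigma)\le(|S|+d/100)^2\le1.07\,|S|^2\;.
\]

Let $U$ be the projection on $\bR^S$. For a fixed flat vector $X$, the variable $\|UX\|^2=\sum_{i\in S}X_i^2$ has mean $1/2$, and $\sum_iX_i^4\le6/d$. Hoeffding's inequality gives $\bP(\|UX\|^2>0.6)\le e^{-d/300}$. The vectors $100\,\mathbf e_i$ satisfy $\|UX_k\|^2/\sigma_k^2\le1/4$. With probability at least $1-e^{-d/600}$, we thus have $\|UX_k\|^2/\sigma_k^2\le0.6$ for all $k\in Q$. On both events, \eqref{eq:dual} gives
\[
L^\star(Q,\sigma)\ge|S|^2/0.6\ge\tfrac32L^\star([K],\sigma)\;.\qquad\qed
\]

\end{document}
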